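# A Logarithmic Escape Threshold for Least-squares Anti-synchronization Encirclement with Clipped Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large an escape the range-only encirclement loop of Liu, Yuan, Meng, Su and Xie can withstand when its two agents have a speed limit. With unlimited speed, the loop tolerates target jumps of any bounded size. If each input coordinate is clipped, the largest tolerable jump has order $\log(1/\bar\nu)$ as the target's drift bound $\bar\nu$ tends to zero. This holds for every fixed forgetting factor in $(0,1)$, every stabilizing gain, and every circular orbit that has at least 16 samples per turn and can be flown below the limit. A jump of this order lets a slow constant-velocity target send both agents to infinity at full speed. If such a target makes independent jumps, uniform on a large enough disc of this order and with geometric waiting times, then almost surely accurate encirclement eventually ends for good. Under a Euclidean speed limit, the threshold is still finite for every $\bar\nu>0$. We also give an explicit escape for the parameters of the original simulation.

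## I. INTRODUCTION

An agent that circles a target can locate it from distances alone, because the circling supplies persistent excitation [1], [2]. Liu et al. [3] apply this principle to a target that drifts slowly and occasionally jumps. They combine a least-squares target position estimator (TPE) with a distributed anti-synchronization controller (DASC), which holds two agents on opposite sides of the estimate. Their error bounds allow jumps of any bounded size. Later papers extend the scheme to several targets [4] and to three dimensions [5].

The analysis in [3] assumes unlimited inputs, although its simulation restricts them to $\pm0.5$. The closest treatment of this gap is [6, Remark 3], which observes that a dominant tracking term can destroy excitation. That work reduces the tracking gain at long range but keeps it above a positive constant, so the inputs are still not uniformly bounded.

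It is classical that exponential forgetting without excitation causes covariance windup and bursts [7]–[9]. Arbitrarily small disturbances can also destabilize least-squares self-tuning regulators [10]. These results do not decide whether the encirclement loop recovers once its agents catch up with the estimate.

We show that it need not recover. Saturation freezes the baseline between the agents, and the covariance winds up. A slight turn of the baseline then converts the target's slow drift into a fast motion of the estimate, which keeps the agents saturated forever. The theorems of [3] therefore cannot be extended to bounded inputs by tuning the gains or spacing out the jumps.

Our contributions, for any fixed design satisfying Assumption 1 below, are as follows.

1. Under coordinatewise clipping, we prove upper and lower bounds of order $\log(1/\bar\nu)$ on the largest tolerable jump, for small $\bar\nu$ (Theorems 1 and 2).
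2. Above the upper bound, a constant-drift target with uniform random jumps and geometric waiting times almost surely ends accurate encirclement. It needs no knowledge of the agents (Theorem 3).
3. Under a Euclidean speed limit, one sufficiently large jump, followed by a motion of arbitrarily small total length, can drive the agents to infinity (Theorem 4).

## II. PROBLEM FORMULATION

Two agents move in the plane according to
$$x_i(k+1)=x_i(k)+u_i(k),\qquad i=1,2.$$
Each input passes through a limiter $\operatorname{sat}$. Except in Theorem 4, $\operatorname{sat}$ clips each coordinate to $[-V,V]$, which is how we read the simulation in [3]. Theorem 4 uses the Euclidean limiter $\operatorname{sat}(x)=x\min\{1,V/\|x\|\}$.

The target obeys
$$s(k+1)=s(k)+h(k),\qquad h(k)=\nu(k)+\sum_{n\ge1}\theta_n\mathbf 1_{\{k=k_n\}}.$$
It belongs to the class $\mathcal T(\bar\nu,\bar\theta,\ell)$ if $\|\nu(k)\|\le\bar\nu$, $\|\theta_n\|\le\bar\theta$ and $k_{n+1}-k_n\ge\ell$. The baseline is $p=x_1-x_2$, and the anti-synchronization (AS) error is $e_s=x_1+x_2-2s$.

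**Problem 1.** For the TPE and the speed-limited DASC, determine:

1. how large $\bar\theta$ can be if some dwell time $\ell$ is to guarantee a bounded AS error;
2. whether larger jumps also defeat the loop when they are random.

We write $x^\perp$ for $x$ rotated by $90^\circ$, $x\times y=(x^\perp)^Ty$, and $\|x\|_R^2=x^TRx$. Positive constants $c,C$ may change from line to line. They may depend on the design and on a specified drift direction, but not on $\bar\nu$ or $k$. Outside Theorem 4, $o(1)$ refers to $\bar\nu\to0$.

## III. ESTIMATOR AND CONTROLLER ANALYSIS

### A. Estimator

The difference of the two squared ranges determines $\varpi(k)=p(k)^Ts(k)$. Starting from $R(0)\succ0$, the TPE is
$$
\begin{aligned}
R(k)&=\gamma R(k-1)+p(k)p(k)^T,\\
\hat s(k)&=\hat s(k-1)+R(k)^{-1}p(k)\big(\varpi(k)-p(k)^T\hat s(k-1)\big).
\end{aligned}\tag{1}
$$
In the notation of [3], $\gamma=\gamma_1$ and $R=\gamma_2\eta^{-1}$. The gain printed there has $\eta(k)$ in its denominator. We use the standard $\eta(k-1)$, which the proofs in [3] require and [4], [5] use.

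The estimation error $e=s-\hat s$ satisfies
$$R(k+1)e(k+1)=\gamma R(k)\big(e(k)+h(k)\big).\tag{2}$$
Since $R(k+1)\succeq\gamma R(k)$, it follows that
$$\|e(k+1)\|_{R(k+1)}\le\sqrt\gamma\,\big(\|e(k)\|_{R(k)}+\|h(k)\|_{R(k)}\big).\tag{3}$$
To bound $R$ from below, we use the ratio of determinant to trace:
$$xx^T+yy^T\succeq\frac{(x\times y)^2}{\|x\|^2+\|y\|^2}\,I.\tag{4}$$

### B. Controller

Let $\zeta(k)=r(\sin k\omega,\cos k\omega)^T$ with $\omega=2\pi/N$. Writing $a$ for the gain $-\alpha$ of [3], the speed-limited DASC is
$$u_i(k)=\operatorname{sat}\big(a[\hat s(k)+(-1)^i\zeta(k)-x_i(k)]\big).\tag{5}$$
Let $z$ be the periodic solution of $z(k+1)=(1-a)z(k)+a\zeta(k)$. It rotates uniformly on a circle of radius $\rho=ar/|\exp(\mathrm i\omega)-1+a|$.

**Assumption 1.** The design satisfies $0<\gamma<1$, $0<a<2$, $N\ge16$ and
$$m:=V-2\max\{r,\rho\}\sin(\omega/2)>0.$$

The last condition says that both circles can be flown below the limit.

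Around a resting target, the nominal motion is $x_i=s+(-1)^iz$, with
$$p^*(k)=-2z(k),\qquad R^*(k)=\sum_{j\ge0}\gamma^jp^*(k-j)p^*(k-j)^T.$$
Both rotate rigidly, so $\kappa=\operatorname{cond}R^*(k)$ is constant. We measure the distance from this motion by
$$y_i=x_i-(-1)^iz,\qquad \Phi=\max_i\|y_i-\hat s\|_\infty,\qquad \mathcal D=\|e\|+\Phi+\|R-R^*\|.$$
Note that $p-p^*=y_1-y_2$ and $\|e_s\|\le C\mathcal D$.

Under clipping, each coordinate of the baseline obeys $p_j(k+1)=(1-t)p_j(k)-2t\zeta_j(k)$ for some $t\in[0,a]$. Every interval $[-P,P]$ with $P\ge2r\max\{1,a/(2-a)\}$ is therefore invariant. Hence $p$ and $R$ are bounded, whatever the target does.

### C. Convergence and divergence analysis

We begin with a definition and three lemmas. All theorems start the loop from $\mathcal D(0)=0$. The estimates are uniform in the phase of $\zeta$, so we shift the time origin when convenient. Put
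$$\Lambda=\frac{\ln(1/\bar\nu)}{\ln(1/\gamma)},\qquad\text{so that }\gamma^\Lambda=\bar\nu.$$

**Definition 1.** The *escape threshold* $\Theta(\bar\nu)$ is the supremum of those $\bar\theta\ge0$ for which, for some $\ell$, every target in $\mathcal T(\bar\nu,\bar\theta,\ell)$ produces a bounded AS error. It is zero if there is no such $\bar\theta$.

The first lemma is standard least-squares algebra and holds for either limiter.

**Lemma 1.**

(a) If $f(k)=\gamma^kR(k)^{-1}R(0)f(0)$, then
$$\sum_{k\ge0}\|f(k+1)-f(k)\|\le\sqrt{1+\operatorname{cond}R(0)}\;\|f(0)\|.$$

(b) Suppose $p(1)=\dots=p(t)=p\ne0$. Put
$$q=p^TR(0)^{-1}p,\qquad g=\frac{R(0)^{-1}p}{q},\qquad S_t=\sum_{j=0}^{t-1}\gamma^j,\qquad b_t=\frac{S_t}{S_t+\gamma^t/q}.$$
Then $p^Tg=1$ and
$$\hat s(t)=\hat s(0)+b_t\,g\sum_{j=1}^t\frac{\gamma^{t-j}}{S_t}\,p^T\big(s(j)-\hat s(0)\big).\tag{6}$$

*Proof.* (a) The matrices $\Delta_k=\gamma^kR(k)^{-1}-\gamma^{k+1}R(k+1)^{-1}$ are positive semidefinite, with sum at most $R(0)^{-1}$. For $x=R(0)f(0)$ we have $\|\Delta_kx\|^2\le(\operatorname{tr}\Delta_k)\,x^T\Delta_kx$. By Cauchy–Schwarz,
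$$\Big(\sum_k\|\Delta_kx\|\Big)^2\le\operatorname{tr}R(0)^{-1}\,\|f(0)\|^2_{R(0)}\le\big(1+\operatorname{cond}R(0)\big)\|f(0)\|^2.$$

(b) Equation (1) gives $R(t)(\hat s(t)-\hat s(0))=\sum_j\gamma^{t-j}pp^T(s(j)-\hat s(0))$. Combine this with $R(t)g=(S_t+\gamma^t/q)p$. ∎

We write $\bar t=\sum_{j=1}^tj\gamma^{t-j}/S_t$ for the mean time in (6). It satisfies $\max\{t/2,\;t-\gamma/(1-\gamma)\}\le\bar t\le t$.

**Lemma 2.** Let $a'=\min\{a,2-a\}$.

(a) No input is clipped when $\Phi\le m/a$. At every step,
$$\Phi(k+1)\le\Phi(k)-a'\min\{\Phi(k),m/a\}+\|\hat s(k+1)-\hat s(k)\|.\tag{7}$$

(b) There is $\lambda_0<1$ such that, if $\mathcal D(0)$ and $\bar\nu$ are small enough, then $\mathcal D(k)\le C(\lambda_0^k\mathcal D(0)+\bar\nu)$ until the next jump.

(c) If the target rests, then $\mathcal D(k)\to0$ from every initial state.

*Proof.* (a) The argument of $\operatorname{sat}$ in (5) equals $a(\hat s-y_i)+(-1)^i(z(k+1)-z(k))$. Its second term has norm at most $V-m$, which proves the first claim.

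If a coordinate of $\hat s-y_i$ has modulus $f$, that coordinate of $y_i$ moves towards $\hat s$ by an amount between $\min\{af,m\}$ and $af$. The remaining distance is at most $f-a'\min\{f,m/a\}$. This is nondecreasing in $f$, so (7) follows.

(b) Take $\max\{\sqrt\gamma,|1-a|\}<\lambda_0<1$. As long as no clipping has occurred, $p-p^*$ is multiplied by $1-a$ at each step. Hence $\|R(k)-R^*(k)\|\le C\lambda_0^k\mathcal D(0)$ and $R(k)\succeq cI$. Now (3) gives the stated bound for $e$, and (7) gives it for $\Phi$. That bound keeps $\Phi\le m/a$, so the argument continues by induction.

(c) By (2) and Lemma 1(a), the path of $\hat s$ has finite length. Summing (7) gives $\Phi\to0$. Then $p-p^*\to0$ and $R-R^*\to0$, and (3) gives $e\to0$. ∎

Let $g^*(k)$ be the vector $g$ of Lemma 1(b) formed from $R^*(k-1)$ and $p^*(k)$. Given a unit vector $w$, call a time $k$ *admissible* if:

- $g^*(k)$ makes an angle of at least $22.5^\circ$ with both axes and does not lie on a diagonal;
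- $p^*(k)$ has no zero coordinate, and $p^*(k)^Tw\ne0$.

Every period contains an admissible time. Indeed, the lines spanned by $g^*(k)$ are equally spaced, at most $22.5^\circ$ apart. Each diagonal thus has at least two of these lines, other than itself, within $22.5^\circ$. The resulting four lines correspond to four distinct lines of $p^*$, and the second condition excludes at most three.

Since $p^{*T}g^*=1$, at an admissible time we have
$$\|p^*\|\min_j|g_j^*|\ge\sin22.5^\circ>0.38.\tag{8}$$

**Lemma 3 (runaway).** Fix a unit vector $w$ and suppose time $1$ is admissible. There are $\varepsilon_0,c_1>0$ with the following property for all small $\bar\nu$.

For every state with $\mathcal D(0)\le\varepsilon_0$, there are an integer $T\le3\Lambda$ and a rectangle $\mathcal J$, of area at least $c\bar\nu^{1.05}$, in the disc $\|\theta\|<6V\Lambda$, such that if
$$s(k)=s(0)+\theta+k\bar\nu w+J(k)\quad(k\ge1),\qquad\theta\in\mathcal J,\qquad\|J(k)\|\le c_1\bar\nu\max\{k-T,0\},$$
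then $u_1(k)$ and $u_2(k)$ equal one fixed vector in $\{-V,V\}^2$ for all $k>T$.

*Proof.* The vector $p=p(1)$ does not depend on $\theta$. Take $g$ and $b_t$ from Lemma 1(b). For small $\varepsilon_0$, the vectors $p,g$ are close to their nominal values. Thus $\|p\|\min_j|g_j|\ge0.38$, and the numbers $p_1,p_2,p^Tw$ and $|g_1|-|g_2|$ are bounded away from zero. Label the coordinates so that $|g_1|<|g_2|$. Put $\sigma_j=\operatorname{sgn}g_j$ and $\xi=p^T\theta$.

*Step 1: freezing the baseline.* Suppose both inputs equal $V\sigma$ at times $1,\dots,t-1$. The baseline is then $p$ through time $t$, and for $t\le T$ equation (6) gives
$$\hat s(t)=\hat s(0)+b_tg\big(\xi+p^Te(0)+\bar\nu\,\bar t\,p^Tw\big).\tag{9}$$
Coordinate $j$ of $u_i(t)$ equals $V\sigma_j$ exactly when $\xi\ge\xi_{ij}(t)$, where
$$\xi_{ij}(t)=\frac{Vt-(-1)^i\sigma_j\zeta_j(t)+C_{ij}}{b_t|g_j|}-p^Te(0)-\bar\nu\,\bar t\,p^Tw$$
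and $C_{ij}=V/a-V+\sigma_j(x_{ij}(1)-\hat s_j(0))=O(1)$.

Since $b_t\ge c$ and $b_t=1-O(\gamma^t)$, for $t\le3\Lambda$ we have
$$
\begin{aligned}
\xi_{ij}(t)&=Vt/|g_j|+O(1),\\
\xi_{ij}(t+1)-\xi_{ij}(t)&\ge m/|g_j|-O(t\gamma^t)-o(1),\\
|\xi_{11}(t)-\xi_{21}(t)|&\ge|2\zeta_1(t)+p_1|/|g_1|.
\end{aligned}
$$
Choose $T\in[2.2\Lambda,\,2.2\Lambda+N]$ with $|2\zeta_1(T)+p_1|\ge r$.

Let $\xi^*$ be the largest of the numbers $\xi_{ij}(t)$ with $t\le T$. It is $\xi_{i1}(T)$ for one $i$, and it exceeds all the others by at least $c$. The first relation shows this for the terms with $j=2$ or $t\le T/2$. The second covers $T/2<t<T$, and the third separates the two agents at time $T$.

Define
$$\mathcal J=\Big\{\theta:\ p^T\theta=\xi^*-\frac{\delta}{ab_T|g_1|},\quad\bar\nu^{1.05}\le\delta\le2\bar\nu^{1.05},\quad|p\times\theta|\le1\Big\}.$$
This rectangle has the stated area. Its points have norm at most $2.2V\Lambda/0.38+O(1)<6V\Lambda$.

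For $\theta\in\mathcal J$, all input coordinates at times $1,\dots,T$ equal $V\sigma_j$, except one at time $T$, which falls short by $\delta$. Hence
$$p':=p(T+1)=p\pm\delta(1,0)^T,\qquad\tau:=p\times p'=\mp\delta p_2.$$

*Step 2: the new estimator gain.* We have $R(T)=S_Tpp^T+O(\bar\nu^{2.2})$. Its determinant is $O(\bar\nu^{2.2})$, and its adjugate is $S_Tp^\perp(p^\perp)^T+O(\bar\nu^{2.2})$. Also $\bar\nu^{2.2}=o(\tau^2)$.

The quantities of Lemma 1(b), restarted at time $T$, therefore satisfy
$$g'=\frac{S_T\tau p^\perp+O(\bar\nu^{2.2})}{S_T\tau^2+O(\bar\nu^{2.2})}=\frac{p^\perp+o(1)}{\tau},\qquad q'\to\infty,\qquad b_t'\ge\tfrac12.$$
Both coordinates of $g'$ have modulus at least $c\bar\nu^{-1.05}$.

*Step 3: permanent saturation.* By (9), $\|e(T)\|=O(\Lambda)$ and
$$p^Te(T)=\bar\nu(T-\bar T)\,p^Tw+O(\Lambda\gamma^T).$$
Since $\delta\Lambda=o(\bar\nu)$, replacing $p$ by $p'$ on the left changes it by $o(\bar\nu)$. As $T\ge\bar T$, a small enough $c_1$ ensures
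$$\frac{p'^T\big(s(T+j)-\hat s(T)\big)}{p^Tw}\ge\frac{\bar\nu j}{2}\qquad\text{for all }j\ge1.$$

Suppose the baseline equals $p'$ at times $T+1,\dots,T+t$. Then (6) gives
$$\hat s(T+t)-\hat s(T)=\phi_t\,\bar\nu\,(p^Tw)\,g',\qquad\phi_t\ge t/8.$$
Each coordinate has a sign independent of $t$ and modulus at least $ct\bar\nu^{-0.05}$. The remaining terms in (5), namely $\hat s(T)+(-1)^i\zeta(T+t)-x_i(T+t)$, are $O(\Lambda+t)$.

For small $\bar\nu$, uniformly in $t$, both inputs therefore equal $V\operatorname{sgn}((p^Tw)g')$. The baseline remains $p'$ for another step, and induction completes the proof. ∎

**Theorem 1 (recovery).** Under Assumption 1 and clipping, there is $c_0>0$, depending only on $a,r,N,V$, such that the following holds for all small $\bar\nu$. If
$$\bar\theta\le\frac{c_0\Lambda}{\sqrt{1+\kappa}}\qquad\text{and}\qquad\ell\ge\Lambda,$$
then every target in $\mathcal T(\bar\nu,\bar\theta,\ell)$ gives $\mathcal D(k)\le C(1+\bar\theta)$ for all $k$. Moreover, $\mathcal D(k)\le C\bar\nu$ whenever the last $C\Lambda$ steps contain no jump.

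*Proof.* Consecutive values of $p^*$ are linearly independent. We can therefore fix $\varepsilon_1\in(0,m/a]$, independent of $\gamma$, such that $\Phi(k-1),\Phi(k)\le\varepsilon_1$ implies $R(k)\succeq cI$. Set $c_0=a'\varepsilon_1/20$. Also fix $\varepsilon_2\in(0,1]$ such that $\mathcal D\le\varepsilon_2$ implies $R\succeq cI$ and $1+\operatorname{cond}R\le4(1+\kappa)$.

Consider a jump $\theta$ at time $0$ with $\mathcal D(0)\le\varepsilon_2$, and put $H=\lfloor\Lambda\rfloor$. By (2), $e(k)=f(k)+e^d(k)$ for $1\le k\le H$. Here $f$ is as in Lemma 1(a) with $f(0)=e(0)+\theta$, and $e^d$ is the response to the drift alone.

Inequality (3) gives $\|e^d(k)\|_{R(k)}\le C\bar\nu$, while $R(k)\succeq\gamma^HR(0)\succeq c\bar\nu I$. Hence $\|e^d(k)\|\le C\sqrt{\bar\nu}$ and
$$\hat s(k)=s(0)+\theta-f(k)+O(\sqrt{\bar\nu}),\qquad0\le k\le H.$$
By Lemma 1(a), the path of $\hat s$ on $[0,H]$ has length at most
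$$2\sqrt{1+\kappa}\,(1+\bar\theta)+o(1)\le2c_0\Lambda+O(1).$$
Together with (7), this gives $\mathcal D\le C(1+\bar\theta)$ on $[0,H]$.

Summing (7) also shows that $\Phi(k)>\varepsilon_1$ for at most $\Lambda/10+O(1)$ times $k<H$. The interval $[H/4,H/2]$ contains $H/8-O(1)$ disjoint pairs of consecutive times. So some $k'$ in it has $\Phi(k'-1),\Phi(k')\le\varepsilon_1$, and thus $R(k')\succeq cI$.

Since $\gamma^{-k}R(k)$ is nondecreasing,
$$\|f(k)\|\le C\Lambda\gamma^{H/4}=o(1),\qquad k'\le k\le H.$$
On this interval, $e$ and the increments of $\hat s$ are therefore $o(1)$. By (7), $\Phi$ stays at most $\varepsilon_1$ there and is $o(1)$ on $[3H/4,H]$. It follows that $R(H)-R^*(H)=o(1)$, and so $\mathcal D(H)=o(1)$.

Lemma 2(b) now applies until the next jump, and it also applies before the first jump. It gives $\mathcal D\le\varepsilon_2$ at every jump time, as well as the final claim. ∎

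**Theorem 2 (escape threshold).** Under Assumption 1 and clipping, for all sufficiently small $\bar\nu$,
$$\frac{c_0}{\sqrt{1+\kappa}}\cdot\frac{\ln(1/\bar\nu)}{\ln(1/\gamma)}\ \le\ \Theta(\bar\nu)\ \le\ 6V\,\frac{\ln(1/\bar\nu)}{\ln(1/\gamma)}.$$
The upper bound is witnessed by a target with constant drift and one jump, for which $\|e_s(k)\|$ grows linearly. In particular, $\Theta(0)=\infty$, whereas $\Theta(\bar\nu)<\infty$ for every $\bar\nu>0$.

*Proof.* The lower bound is Theorem 1. For the upper bound, let the target drift with velocity $\bar\nu w$. Lemma 2(b) gives $\mathcal D\le\varepsilon_0$. One step before an admissible time, let the target make a jump from the rectangle of Lemma 3. The agents eventually move with a constant velocity of norm $\sqrt2V>\bar\nu$. This target lies in $\mathcal T(\bar\nu,6V\Lambda,\ell)$ for every $\ell$. The last claim follows because $\Theta$ is nonincreasing. ∎

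We next consider a target that does not observe the agents. Its drift is $\bar\nu w$, and its jumps are uniform on the disc of radius $\bar\theta$. With $k_0=0$, the excess gaps $k_{n+1}-k_n-\ell$ are geometric on $\{0,1,\dots\}$ with parameter $\beta\in(0,1)$. All these variables are independent.

Call a run of $n_0$ consecutive times an *accurate encirclement* if, throughout it, each agent is within $\varepsilon$ of its station $s+(-1)^iz$. For fixed $\varepsilon,n_0$ and small $\bar\nu$, such runs almost surely recur forever under the hypotheses of Theorem 1.

**Theorem 3 (almost sure loss).** Under Assumption 1 and clipping, fix a unit vector $w$. There are $\varepsilon>0$ and $n_0$ such that, for all small $\bar\nu>0$ and all $\bar\theta\ge6V\Lambda$, $\ell\ge2$ and $\beta\in(0,1)$:

1. with positive probability, $\|e_s(k)\|$ grows linearly;
2. with probability one, there are only finitely many accurate encirclements.

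*Proof.* By Lemma 2(b), choose $\varepsilon_3>0$ such that, for small $\bar\nu$, $\mathcal D\le\varepsilon_3$ implies $\mathcal D\le\varepsilon_0$ until the next jump. Let $\mathcal F_k$ be the history of the target's motion up to $s(k)$. Let $E$ be the event that $\liminf\|e_s(k)\|/k>0$.

Suppose $\mathcal D(k)\le\varepsilon_3$. Choose $k'\in[k+\ell,k+\ell+N)$ with $k'+1$ admissible. Conditionally on $\mathcal F_k$, the next jump occurs at $k'$ with probability at least $\beta(1-\beta)^{\ell+N}$. It then lies in $\mathcal J$ with probability at least $c\bar\nu^{1.05}/\bar\theta^2$.

Let $J(j)$ be the contribution of all later jumps to $s(k'+j)$. This process is independent of the past, and $J(j)/j\to0$ by the strong law of large numbers. So there is $B$ such that, with probability at least $1/2$, we have $\|J(j)\|\le c_1\bar\nu j+B$ for all $j$.

Fix an integer $M\ge3\Lambda+B/(c_1\bar\nu)$. With probability $(1-\beta)^M$, the first excess gap after $k'$ is at least $M$. Given this event, $J$ is distributed as a copy of itself delayed by $M$ steps. Hence $J$ meets the condition of Lemma 3 with probability at least $(1-\beta)^M/2$.

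Consequently there is $\pi_0>0$, independent of $k$, such that
$$\Pr(E\mid\mathcal F_k)\ge\pi_0\qquad\text{on }\{\mathcal D(k)\le\varepsilon_3\}.$$
Taking $k=0$ proves the first claim.

Lévy's zero–one law [11] states that $\Pr(E\mid\mathcal F_k)\to\mathbf 1_E$ almost surely. So if $\mathcal D(k)\le\varepsilon_3$ infinitely often, then almost surely $E$ occurs. But $E$ forces $\mathcal D\to\infty$. Therefore, almost surely, $\mathcal D(k)\le\varepsilon_3$ only finitely often.

Finally, consider an accurate encirclement. Since $\ell\ge2$, one of its last two steps, say $k\to k+1$, has no jump. Then $\|y_i(k+1)-y_i(k)\|\le2\varepsilon+\bar\nu<m$, and the proof of Lemma 2(a) gives $a\Phi(k)\le2\varepsilon+\bar\nu$. Also
$$\|e(k)\|\le\varepsilon+\sqrt2\,\Phi(k),\qquad\|R(k)-R^*(k)\|\le C(\varepsilon+\gamma^{n_0}).$$
For small $\varepsilon$ and large $n_0$, every accurate encirclement thus contains a time with $\mathcal D\le\varepsilon_3$. This proves the second claim. ∎

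A Euclidean limiter does not freeze the baseline exactly. A different construction shows that the threshold is nevertheless finite.

**Theorem 4 (Euclidean limit).** Under Assumption 1 and the Euclidean limiter, let $\bar\nu>0$. There is a target that jumps once and afterwards travels a total distance of at most $\bar\nu$, for which $\|e_s(k)\|$ grows linearly.

*Proof.* Put
$$\bar x=\tfrac12(x_1+x_2),\qquad F=\hat s-\bar x,\qquad\hat F=F/\|F\|,\qquad d=\zeta+p/2.$$
A superscript $+$ denotes the next time. If $\|p\|\le3\rho$ and $\|F\|$ is large, then $u_{1,2}=V(F\mp d)/\|F\mp d\|$. Their sum is even in $d$ and their difference is odd, so Taylor expansion gives
$$
\begin{aligned}
\bar x^+-\bar x&=V\hat F+O(\|F\|^{-2}),\\
p^+-p&=-2V\|F\|^{-1}(\hat F\times d)\,\hat F^\perp+O(\|F\|^{-3}),\\
p\times p^+&=-2V\|F\|^{-2}(\hat F\times d)\,p^TF+O(\|F\|^{-3}).
\end{aligned}\tag{10}
$$
Three consecutive values of $\zeta$ are not collinear. Hence there is $\epsilon\in(0,\min\{\rho,1/4\})$ with the following property.

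(∗) If, over three consecutive times, $p$ varies by at most $2\epsilon$ and $\hat F$ by at most $4\epsilon$, then $|\hat F\times d|\ge c$ at one of them.

We choose $\lambda$ small, then $\eta$ small, then $L$ large, always with $\gamma(1+\lambda)^4\le\sqrt\gamma$. The constants $c,C$ do not depend on these parameters. Below, $O$ and $o$ refer to $L\to\infty$. They may depend on $\lambda,\eta$ but are uniform in time.

*Step 1: the jump.* Let $s(0)=0$, $\mathbf t=p(1)/(2\rho)$ and $\mathbf n=\mathbf t^\perp$. The target jumps to $s(1)=\theta=L(\mathbf n+\eta\mathbf t)$ and rests until $K=\lfloor\sqrt L\rfloor$. We claim that
$$p(k)^TF(k)\ge c\eta L,\qquad p(k)=p(1)+O(k/L),\qquad1\le k\le K.\tag{11}$$

By (10), the first relation at earlier times implies the second at time $k$. As $\bar x(k)=O(\sqrt L)$, we get $p(k)^T(\theta-\bar x(k))=2\rho\eta L+O(\sqrt L)$. By (3),
$$|p(k)^Te(k)|\le\|e(k)\|_{R(k)}\le C\gamma^{k/2}L.$$
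This proves the first relation for all $k$ beyond a constant depending on $\eta$. For the finitely many smaller $k$, the vector $\hat s(k)/L$ depends continuously on $p(1),\dots,p(k)$. So (6) gives $p(k)^T\hat s(k)=(b_k+o(1))\,2\rho\eta L$, and (11) follows by induction.

By Lemma 1(a), the path of $\hat s$ up to time $K$ has length at most $CL$. Thus $\|F\|\le CL$, and $\hat s$ varies by $O(\sqrt L)$ over some three consecutive times in $[K/4,K/2)$. By (∗), (10) and (11), $|p\times p^+|\ge c\eta/L$ at one of them.

At the next time, (4) gives $R\succeq c\eta^2L^{-2}I$. By (2) and the monotonicity of $\gamma^{-k}R(k)$,
$$\|e(k)\|=O(L^3\gamma^{K/4})=o(1),\qquad K_0:=\lceil K/2\rceil\le k\le K.\tag{12}$$

*Step 2: imitating a fast target.* Put
$$D_k=L(1+\lambda)^{\max\{k-K,0\}},\qquad\tau_k=\eta L/D_k^2,\qquad n(k)=p(k)^\perp/\|p(k)\|.$$
Define a fictitious target by $\tilde s(K)=\theta$ and $\tilde s(k+1)=\tilde s(k)+\lambda D_kn(k)$.

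For $k\ge K$, let $s(k+1)$ be the orthogonal projection of $s(k)$ onto the line through $\tilde s(k+1)$ with direction $n(k+1)$. This is well defined because $p(k+1)$ is determined at time $k$. The two targets produce the same $\varpi$, so (3) applies to $\tilde e=\tilde s-\hat s$.

We prove for all $k\ge K_0$ that
$$\|p(k)-p(1)\|\le\epsilon,\qquad\|F(k)/D_k-\mathbf n\|\le\epsilon,\qquad\rho\eta L\le p(k)^TF(k)\le3\rho\eta L.\tag{13}$$
For $k\le K$ this follows from (11) and (12). Let $k>K$, and assume (13) on $[K_0,k)$.

By (10), $\|p(j+1)-p(j)\|\le C/D_j$ on that interval. Thus $p(j)=p(1)+O(L^{-1/2})$ for $j\le k$, which gives the first relation.

Next, (10) gives $|p(j)\times p(j+1)|\le C\tau_j$. By (∗), this quantity is at least $c\tau_j$ for some $j\in\{k-3,k-2,k-1\}$. Hence $R(k)\succeq c\tau_k^2I$ by (4). Adding up the turning angles gives, for $K\le j<k$,
$$\|n(j)\|_{R(j)}^2\le C\tau_j^2\sum_{t\ge0}\gamma^tt^2(1+\lambda)^{4t}+C\gamma^{j-K_0}\le C\tau_j^2.$$
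Therefore (3) and (12) yield
$$\|\tilde e(k)\|_{R(k)}\le o(1)\,\gamma^{(k-K)/2}+C\lambda\sum_{j=K}^{k-1}\gamma^{(k-j)/2}D_j\tau_j\le C\lambda D_k\tau_k.$$
It follows that $\|\tilde e(k)\|\le C\lambda D_k$ and $|p(k)^T\tilde e(k)|\le C$. Also $\tilde s(k)=D_k\mathbf n+\eta L\mathbf t+o(D_k)$ and $\|\bar x(k)\|\le Vk=o(D_k)$. So the second relation in (13) holds once $C\lambda+\eta<\epsilon$.

For the third relation, we first bound the real target's motion. The points $s(j)$ and $\tilde s(j+1)$ lie on one line with direction $n(j)$. They are at most $D_{j+1}$ apart, because projection does not increase the distance to the fictitious target. Hence $\|s(j+1)-s(j)\|\le CD_j\tau_j$, and
$$\sum_{j=K}^{k-1}\|s(j+1)-s(j)\|\le C\eta/\lambda.\tag{14}$$
In particular, $p(k)^Ts(k)=2\rho\eta L+O(\sqrt L)$.

For $K\le j<k$, (10) and (13) give
$$|p(k)^T(\bar x(j+1)-\bar x(j))|\le V|p(j)^T\hat F(j)|+V\|p(k)-p(j)\|+O(D_j^{-2})=O(L/D_j).$$
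These terms sum to $O(1)$, so $p(k)^T\bar x(k)=O(\sqrt L)$. Since $p^TF=p^Ts-p^T\tilde e-p^T\bar x$, the third relation follows.

Choose $\eta$ with $C\eta/\lambda\le\bar\nu$. By (14), the target travels at most $\bar\nu$ after its jump. By (10) and (13), $\mathbf n^T\bar x$ increases by at least $V/2$ at every step after $K_0$. ∎

**Remark.** These limitations belong to the loop (1), (5), and a different use of the same speed avoids them. Let a common reference $y$ move by $a(\hat s-y)$, clipped to $[-m,m]$, and let the agents fly $x_i=y+(-1)^iz$. The inputs stay in $[-V,V]^2$ and $p=p^*$, so (3) bounds $e$. Each coordinate of $y$ then approaches a distant target at speed $m$. The AS error is thus bounded for jumps of any size, provided that $\bar\nu+\bar\theta/\ell<m$.

## IV. NUMERICAL EXAMPLE

Theorems 1–3 require small $\bar\nu$, but runaway already occurs for the simulation parameters of [3]:
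$$\gamma=0.3,\qquad a=0.85,\qquad r=2,\qquad N=48,\qquad V=0.5.$$
That simulation uses drift speed $0.02$ and jumps in $[0,1.5]^2$. Our target respects the same bounds. The figures below are evaluations of (5) and (6).

**Target.** Start on the nominal motion around the origin. Let $s(k)=0$ for $k\le7$ and $s(k)=(1.47,1.47)$ for $8\le k\le14$. Afterwards the target moves with velocity $v=(-0.016,-0.012)$.

With $F$ and $d$ as in the proof of Theorem 4, both agents saturate coordinate $j$ in the direction of $F_j$ exactly when
$$|F_j|\ge|d_j|+V/a,\qquad V/a\approx0.5882.\tag{15}$$

**Freezing.** We have $p=p(8)\approx(-3.11106,-2.50293)$. In the orthonormal basis $(0.77915,0.62684)$, $(0.62684,-0.77915)$,
$$R(7)\approx\|p\|^2\begin{pmatrix}1.366586&-0.253523\\-0.253523&0.061986\end{pmatrix}.$$
Equation (6) gives $\hat s(7+t)\approx b_t(6.9092,-5.2908)$, with $b_t\ge0.91$.

Condition (15) holds if $|\hat s_1|\ge4.04$ for $t\le7$ and $|\hat s_2|\ge4.61$ for $t\le6$. Both are satisfied, so both inputs equal $(0.5,-0.5)$ at times $8,\dots,13$.

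**Turning.** At time $14$,
$$\hat s\approx(6.9089,-5.2905),\qquad\bar x=(3,-3),\qquad d\approx(0.3763,-1.7691).$$
Thus $u_1\approx(0.5,-0.4432)$ and $u_2=(0.5,-0.5)$. The new baseline is $p'\approx(-3.11106,-2.44612)$. From $R(14)=0.3^7R(7)+S_7pp^T$ we obtain
$$g'\approx(-13.14,16.30),\qquad b_t'\ge0.97,\qquad p'^Te(14)\approx0.3836,\qquad p'^Tv\approx0.0791.$$

**Runaway.** Suppose both inputs equal $(-0.5,0.5)$ at times $15,\dots,13+t$. Then $\bar x(14+t)\approx(4-0.5t,\,-3.9716+0.5t)$. Using $\bar t\ge t-3/7$ in (6), we get
$$F_1(14+t)\le-1.5-0.5t,\qquad F_2(14+t)\ge4.1+0.7t.$$
The right side of (15) is at most $0.97+0.27t$ for $j=1$, and at most $2.33+0.27t$ for $j=2$. By induction, both agents fly with velocity $(-0.5,0.5)$ forever, while the target moves at speed $0.02$.

These inequalities have slack in both their constant terms and their slopes, so they survive small perturbations of the state at time $7$. By Lemma 2(c), the same manoeuvre therefore succeeds from any initial state, including that of [3], after a rest lasting a large enough multiple of 48 steps.

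## V. CONCLUSIONS

Under Assumption 1 and coordinatewise clipping, the loop of [3] tolerates jumps of order $\log(1/\bar\nu)$ as $\bar\nu\to0$, and no larger order. At the upper bound, a single jump can cause permanent runaway, and the random target of Theorem 3 almost surely ends accurate encirclement.

The leading constant of the threshold remains open. For the Euclidean limiter we have proved that the threshold is finite, but have not determined its order. The estimators with motion compensation or Kalman filtering in [4]–[6] would need a separate analysis.
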